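# THE LOSS OF GENERALIZED LEJA POINTS AGAINST OPTIMAL ADI PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal parameters for the alternating direction implicit (ADI) method solve the rational Zolotarev problem on two disjoint compact sets $E$ and $F$. Generalized Leja points are a greedy substitute, known to be optimal in the $l$th root sense. Let $\lambda_l$ be the factor by which $l$ such points miss Gonchar's lower bound. If $E$ and $F$ are nondegenerate continua with connected complements, we prove that $\lambda_l\le l^{\log l+C}$ and that the geometric mean of the first $n$ factors is $n^{1+o(1)}$. If both sets are Jordan regions or arcs of bounded rotation without cusps, for example rectangles or segments, we prove that $\lambda_l\le l^{2/\log 2+o(1)}=O(l^3)$. For two disks the exponent $2$ is attained.

**Key words.** ADI parameters, rational Zolotarev problem, Leja points, harmonic measure

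**AMS subject classifications.** 65F10, 30E10, 30C85

## 1. Introduction

Consider a linear system $(H+V)\mathbf u=\mathbf b$ with $HV=VH$, and let the disjoint compact sets $E$ and $F$ contain the spectra of $V$ and $-H$. The iteration matrix of $l$ ADI steps with parameters $\varphi_j,\psi_j$ has spectral radius at most

$$Z(r_l)=\frac{\max_E|r_l|}{\min_F|r_l|},\qquad r_l(z)=\prod_{j=1}^l\frac{z-\varphi_j}{z-\psi_j}.\tag{1.1}$$

Minimizing (1.1) is the *rational Zolotarev problem*. Let $\rho$ be the modulus of the ring domain between two continua $E$ and $F$. Gonchar [7] showed that the minimum $\sigma_l$ satisfies $\sigma_l\ge\rho^{-l}$ and $\sigma_l^{1/l}\to\rho^{-1}$. Ganelius [5] obtained $\sigma_l=O(l^2\rho^{-l})$, and Rubin, Townsend, and Wilber [11] obtained $\sigma_l=O(\rho^{-l})$ for regions of bounded rotation. These upper bounds use Faber rational functions, which require a conformal map and have different parameters for each $l$.

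The *generalized Leja points* of Bagby [2] need no conformal map, and a point once chosen is kept. Starke [13, Thm. 3.2] showed that they satisfy

$$Z(r_l)^{1/l}\to\rho^{-1}\tag{1.2}$$

for arbitrary starting points, and compared them numerically with the optimal parameters of degrees 1 and 2. Relation (1.2) only says that the *loss*

$$\lambda_l=\rho^lZ(r_l)\ge Z(r_l)/\sigma_l$$

is $e^{o(l)}$. We know of no published estimate of $\lambda_l$ beyond this for general sets.

Our purpose is to replace (1.2) by explicit powers of $l$. For nondegenerate continua with connected complements, we determine the exact exponent of the mean loss, which is 1. For Jordan regions and arcs of bounded rotation without cusps, we prove $\lambda_l=O(l^3)$. Neither exponent depends on the sets or on the starting points.

Several ideas come from earlier work. Lemma 3.2 uses Wilkinson's recursion for complete pivoting [14]. Moving the evaluation point to a newly chosen Leja point is the device of Andrievskii and Nazarov [1] for Lebesgue constants on the real line. Pouchol [10] randomized it with two-point distributions, as we do in §5. Beck [3] proved that nested polynomials with zeros on the unit circle always lose a power of the degree. The summation in (4.3) is modelled on a short positive-kernel proof of that fact, which we recall from the online discussion of Erdős's Problem 119.

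The results are stated in §2. In §3 we derive estimates for arbitrary continua, and in §4 we determine the mean loss. Boundaries of bounded rotation are treated in §5. Finally, §6 contains an example and the comparison with optimal parameters.

## 2. Generalized Leja points

Throughout, $E,F\subset\mathbb C$ are disjoint compact connected sets, each with more than one point and with connected complement. Let $\Phi$ map $\Omega=\overline{\mathbb C}\setminus(E\cup F)$ conformally onto $1<|w|<\rho$, with $E$ corresponding to the inner circle. We write $x_t=\varphi_{t+1}$ and $y_t=\psi_{t+1}$.

The starting points $x_t\in\mathbb C\setminus F$ and $y_t\in\mathbb C\setminus E$, $0\le t<k$, are arbitrary. For $t\ge k$, choose any $x_t\in E$ and $y_t\in F$ with

$$|r_t(x_t)|=\max_E|r_t|,\qquad |r_t(y_t)|=\min_F|r_t|.\tag{2.1}$$

Positive constants $c,C$ may depend on $E$, $F$, and the starting points.

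**THEOREM 2.1.** *For every such sequence, $1\le\lambda_l\le l^{\log l+C}$ for $l\ge\max(k,2)$, and*

$$\Big(\prod_{l=k}^{n-1}\lambda_l\Big)^{1/n}=n^{1+o(1)}.\tag{2.2}$$

Call $E$ *admissible* if it is a closed Jordan region or a Jordan arc, and $\partial E$ is rectifiable with the following two properties:

- The derivative of its arclength parametrization has bounded variation.
- Any two points $z,\zeta\in\partial E$ are joined in $\partial E$ by an arc of length at most $C|z-\zeta|$.

Convex sets, polygons, and piecewise $C^2$ regions and arcs without cusps are admissible.

**THEOREM 2.2.** *If $E$ and $F$ are admissible, then every sequence (2.1) satisfies*

$$1\le\limsup_{l\to\infty}\frac{\log\lambda_l}{\log l}\le\frac2{\log2}=2.885\ldots\tag{2.3}$$

*In particular, $Z(r_l)\le Cl^3\rho^{-l}\le Cl^3\sigma_l$.*

We use the following standard potential theory; see [6], [12]. Extend $G=\log|\Phi|$ by $0$ on $E$ and by $\log\rho$ on $F$. Then

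$$G(z)=\text{const}+\int\log|z-\zeta|\,d\omega(\zeta),\qquad\omega=\omega_E-\omega_F,$$

where the probability measures $\omega_E,\omega_F$ correspond under $\Phi$ to normalized arclength on the two circles. The measure $\omega_E$ is the balayage of $\omega_F$ onto $E$. By Harnack's inequality, the harmonic measure of $\overline{\mathbb C}\setminus E$ at any $y\in F$ lies between $c\omega_E$ and $C\omega_E$.

Let $D(x,r)$ denote a disk, and let $G^*(x,r)$ be the supremum of $G$ on it. Fix a small $r_0>0$. For $x\in E$ and $r<R\le r_0$, Beurling's projection theorem and Jensen's formula give

$$G^*(x,r)\le C\sqrt{r/R}\;G^*(x,R),\qquad c\,\omega_E(D(x,r/2))\le G^*(x,r)\le C\omega_E(D(x,2r)).\tag{2.4}$$

In particular $\omega_E(D(x,r))\le C\sqrt r$. Near $E$, both $G$ and the Green functions $g_E(\cdot,y)$ of $\overline{\mathbb C}\setminus E$ are $O(\operatorname{dist}(\cdot,E)^{1/2})$, uniformly for $y\in F$ and for the starting poles.

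The energy $\langle\mu,\nu\rangle=-\iint\log|z-\zeta|\,d\mu\,d\nu$ is an inner product on signed measures of mass zero and finite energy. We have $\|\omega\|^2=\log\rho$, and

$$\Big|\int f\,d\mu\Big|\le\|\mu\|\,\|\nabla f\|_2\tag{2.5}$$

for continuous $f$ with finite Dirichlet integral.

Every statement about $E$ has a counterpart for $F$, obtained by passing to $1/r_t$. After increasing $k$ by one, the maximum principle gives $x_t\in\partial E$ and $y_t\in\partial F$ for $t\ge k$. For these $t$ put

$$U_t=\log|r_t|,\qquad M_t=U_t(x_t),\qquad b_t=\log\lambda_t=U_t(x_t)-U_t(y_t)+t\log\rho .$$

Define the *defect* $s_t\ge0$ by $s_t=M_t-U_t$ on $E$ and $s_t=U_t-U_t(y_t)$ on $F$. Since $\int U_t\,d\omega=\sum_{j<t}(G(x_j)-G(y_j))$, we have

$$b_t=\int s_t\,d\omega_E+\int s_t\,d\omega_F+c_0,\tag{2.6}$$

where $c_0\ge0$ depends only on the starting points. Thus $b_t\ge0$.

## 3. Estimates for arbitrary continua

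**LEMMA 3.1.** *Let $T=\{a,\dots,a+N-1\}$ with $a\ge k$. Let $\gamma_t,\gamma_t'$ be the uniform probability measures on circles about $x_t,y_t$ with radii $\varepsilon_t,\varepsilon_t'\le r_0$. Assume that $G\le C/N$ on the former circles and $\log\rho-G\le C/N$ on the latter. Then $\mu_T=\sum_{t\in T}(\gamma_t-\gamma_t')$ satisfies*

$$\sum_{t\in T}\big(b_t+s_a(x_t)+s_a(y_t)\big)+\tfrac12\|\mu_T-N\omega\|^2\le Nb_a+\tfrac12\sum_{t\in T}\log\frac1{\varepsilon_t\varepsilon_t'}+CN.\tag{3.1}$$

*Proof.* By definition, the sum on the left equals $Nb_a+\Delta$, where

$$\Delta=\sum_{i<j,\ i,j\in T}\log\frac{\rho\,|x_i-x_j||y_i-y_j|}{|x_i-y_j||x_j-y_i|}.$$

Replacing two points by circles does not increase their mutual energy, and leaves it unchanged when the disks are disjoint. Hence

$$\|\mu_T\|^2\le-2\Delta+N(N-1)\log\rho+\sum_{t\in T}\log\frac1{\varepsilon_t\varepsilon_t'}+CN.$$

Also $\langle\mu_T,\omega\rangle=-\int G\,d\mu_T\ge N\log\rho-C$. Expanding $\|\mu_T-N\omega\|^2$ gives (3.1). □

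By (2.4), all radii at most $cN^{-2}$ are allowed in Lemma 3.1.

**LEMMA 3.2.** *If $N\ge2$ and $a=n-N+1\ge k$, then*

$$b_n+\frac1N\sum_{t=a}^n\big(s_a(x_t)+s_a(y_t)\big)\le b_a+\log^2N+C\log N.\tag{3.2}$$

*Proof.* Let $\beta_j$ be the mean of $b_{n-j+1},\dots,b_n$. Lemma 3.1 with radii $cj^{-2}$ gives $\beta_j\le b_{n-j+1}+2\log j+C$. Since $j\beta_j=(j-1)\beta_{j-1}+b_{n-j+1}$, it follows that

$$\beta_{j-1}\le\beta_j+\frac{2\log j+C}{j-1}.$$

Summation yields $b_n=\beta_1\le\beta_N+\log^2N+C\log N$. Now apply Lemma 3.1 to $\beta_N$, keeping the defects. □

Taking $a=k$ proves the first assertion of Theorem 2.1. From now on $n$ is large, $L=\log n$, $\varepsilon=n^{-6}$, and $\gamma_t$ has radius $\varepsilon$ unless stated otherwise.

**LEMMA 3.3.** *If $T\subset[k,n]$ consists of $N$ consecutive indices and $f$ is continuous with finite Dirichlet integral, then*

$$\Big|\sum_{t\in T}\int f\,d\gamma_t-N\int f\,d\omega_E\Big|\le CL\sqrt N\,\|\nabla f\|_2 .$$

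*Proof.* Since $0\le b_t\le CL^2$, Lemma 3.1 gives $\|\mu_T-N\omega\|^2\le CNL^2$. Fix a smooth cutoff $\chi$ of compact support that equals 1 near $E$ and 0 near $F$. Let $\bar f$ be the mean of $f$ over a fixed disk containing that support. Apply (2.5) to $\chi\cdot(f-\bar f)$ and use Poincaré's inequality. □

By (2.6), the defect is $O(L^2)$ in the mean. The next lemma shows that it cannot concentrate on small sets. Both theorems depend on this.

**LEMMA 3.4.** *We have $\int s_n^2\,d\omega_E\le CL^6$.*

*Proof.* For $k\le t\le n$, the maximum principle gives $U_t\le M_t+\sum_{j<t}g_E(\cdot,y_j)$ off $E$. So $|r_t|\le Ce^{M_t}$ within distance $n^{-2}$ of $E$. By Cauchy's estimate, $|r_t'|\le Cn^2e^{M_t}$ within half that distance. Therefore $x_k,\dots,x_n$ are $cn^{-2}$-separated, and with $D_t=\overline D(x_t,\varepsilon)$ we have

$$U_t\le M_t+Cn^{-4}\ \text{ on }D_k\cup\dots\cup D_n,\qquad U_t\ge M_t-Cn^{-4}\ \text{ on }D_t.\tag{3.3}$$

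Let $\tau$ be the restriction of $\omega_E$ to a Borel set of measure $\eta$. Let $\nu_t$ be the balayage of $\tau$ onto $K_t=D_t\cup\dots\cup D_n$. The Green potential of $\tau$ for $\overline{\mathbb C}\setminus K_t$ is

$$v_t(z)=\text{const}+\int\log|z-\zeta|\,d(\nu_t-\tau)(\zeta).$$

It is continuous, vanishes on $K_t$, and satisfies $0\le v_t\le v_{t+1}$.

The measure $\nu_{t+1}$ arises from $\nu_t$ by moving the mass on $D_t$ to $K_{t+1}$. By (3.3), $\int U_t\,d\nu_{t+1}\le\int U_t\,d\nu_t+Cn^{-4}$. Moreover,

$$\int(U_{t+1}-U_t)\,d(\nu_{t+1}-\tau)=v_{t+1}(x_t)-v_{t+1}(y_t).$$

We sum the resulting increments of $\int U_t\,d(\nu_t-\tau)$ and use (3.3) at $t=k$ and $t=n$. Since $s_k\in L^2(\omega_E)$, this gives

$$\int s_n\,d\tau\le C\sqrt\eta+Cn^{-3}+\sum_{t=k}^{n-1}\big(v_{t+1}(x_t)-v_{t+1}(y_t)\big).\tag{3.4}$$

Put $g_t=\min_{D_t}v_{t+1}$. The function $v_{t+1}$ is nonnegative and superharmonic near $\overline D(x_t,2\varepsilon)$. Its mean on the boundary of this disk is at least $v_{t+1}(x_t)-C\sqrt\varepsilon$, by (2.4). Poisson's formula therefore gives

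$$v_{t+1}(x_t)\le3g_t+Cn^{-3}.$$

Next put $e_t=\|\tau-\nu_t\|^2=\int v_t\,d\tau$. Since $v_t=0$ on $K_t$, we have $e_{t+1}-e_t=\|\nu_t-\nu_{t+1}\|^2$. Hence

$$g_t\le\int(v_{t+1}-v_t)\,d(\gamma_t-\gamma_n)=\langle\nu_t-\nu_{t+1},\gamma_t-\gamma_n\rangle\le C\sqrt{L(e_{t+1}-e_t)}.$$

For $y\in F$, the Riesz decomposition in $\overline{\mathbb C}\setminus E$ gives

$$v_t(y)\ge c\int v_t\,d\omega_E-\int g_E(\cdot,y)\,d\nu_t\ge ce_t-Cn^{-3}.$$

Finally, $\sum_te_{t+1}\ge\sum_t(n-t)(e_{t+1}-e_t)$. So the sum in (3.4) is at most

$$Cn^{-2}+\sum_t\Big(3g_t-\frac{c(n-t)g_t^2}{L}\Big)\le Cn^{-2}+3\sum_t\min\Big(g_t,\frac{C_1L}{n-t}\Big)\tag{3.5}$$

for some constant $C_1$.

Consider a block $T=\{t\ge k:N\le n-t<2N\}$, where $N$ is a power of 2, and let $f=\min(v_{n-N+1},C_1L/N)$. For $t\in T$, the corresponding minimum in (3.5) is at most $\int f\,d\gamma_t$. Green's formula gives

$$\|\nabla f\|_2^2=2\pi\int f\,d\tau\le CL\eta/N.$$

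Since $f$ vanishes on $K_{n-N+1}$, Lemma 3.3 for the last $N$ indices gives $N\int f\,d\omega_E\le CL^{3/2}\sqrt\eta$. Lemma 3.3 for $T$ then bounds the contribution of the block by $CL^{3/2}\sqrt\eta$. There are $O(L)$ blocks, so

$$\int s_n\,d\tau\le CL^{5/2}\sqrt\eta+Cn^{-2}.$$

Applying this to the set $\{s_n>u\}$ yields

$$\omega_E\{s_n>u\}\le CL^5u^{-2}+Cn^{-2}u^{-1}.$$

Integration gives $\int\min(s_n,n^2)^2\,d\omega_E\le CL^6$. For the tail, note that $s_n(x)\le Cn+\sum_{j<n}\log^+(1/|x-x_j|)$. Thus $\int s_n^4\,d\omega_E\le Cn^4$, and the set $\{s_n>n^2\}$ contributes $O(1)$. □

## 4. The mean loss

Put $h=L^7/n$. Let $\Gamma_h$ be the union of the level curves $\{G=h\}$ and $\{G=\log\rho-h\}$, and let $d(z)=\operatorname{dist}(z,\Gamma_h)$. For $x\in\partial E$, (2.4) gives

$$d(x)\ge ch^2,\qquad c\,\omega_E(D(x,d(x)/2))\le h\le C\omega_E(D(x,2d(x))).\tag{4.1}$$

We use Makarov's theorem ([9]; see also [6, Chap. VIII]): the harmonic measure $\mu$ of a simply connected domain satisfies $\log\mu(D(x,r))/\log r\to1$ as $r\to0$, for $\mu$-almost every $x$. With (4.1), it shows that $\log d(x)/\log h\to1$ for $\omega_E$-almost every $x$.

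**LEMMA 4.1.** *We have $\sum_{t=k}^{n-1}\log(1/d(x_t))=(1+o(1))nL$, and likewise for the $y_t$.*

*Proof.* Fix $\delta>0$ and call $x_t$ exceptional if $d(x_t)\notin[h^{1+\delta},h^{1-\delta}]$. Every term of the sum is $O(L)$, so it suffices to show that $o(n)$ points are exceptional.

By Vitali's lemma, there are exceptional points $z_1,\dots,z_M$, with $d_i=d(z_i)$, such that the disks $D(z_i,d_i/50)$ are disjoint and the disks $D(z_i,d_i/10)$ cover all exceptional points. For $d_i$ in one dyadic range, the disks $D(z_i,2d_i)$ have bounded overlap, and each has measure at least $ch$. There are $O(L)$ ranges, so $M\le CL/h$.

Let $f$ be the maximum of radial bumps that equal 1 on $D(z_i,d_i/5)$ and vanish outside $D(z_i,d_i/2)$. Then $\|\nabla f\|_2^2\le CM$. Since $d$ is 1-Lipschitz, we have $d\notin[2h^{1+\delta},h^{1-\delta}/2]$ on the support of $f$. Hence $\int f\,d\omega_E\to0$. By Lemma 3.3, the number of exceptional points is at most $o(n)+CL\sqrt{nM}=o(n)$. □

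*Proof of (2.2).* For the upper bound, apply Lemma 3.1 to $T=\{k,\dots,n-1\}$ with radii $d(x_t)/(nh)^2$ and $d(y_t)/(nh)^2$. These are allowed by (2.4). Lemma 4.1 then gives $\sum_{t\in T}b_t\le(1+o(1))nL$.

For the lower bound, let $\xi_t$ be the balayage of $\delta_{x_t}-\delta_{y_t}-\omega$ onto $\Gamma_h$, for $t\ge0$. Put

$$\Xi_t=\sum_{i<t}\xi_i,\qquad W_t=U_t-tG.$$

On $\Gamma_h$, the potential $-\int\log|z-\zeta|\,d\Xi_t(\zeta)$ equals $-W_t$ up to a constant.

For $t\ge k$ we have $\xi_t=\alpha_t-\alpha_t'-\tilde\omega$. Here $\alpha_t$ and $\alpha_t'$ are the harmonic measures at $x_t$ and $y_t$ of the Jordan domains bounded by the two level curves, and $\tilde\omega$ is the balayage of $\omega$. The potential of $\tilde\omega$ is constant on each level curve. Thus $\langle\xi_i,\tilde\omega\rangle$ vanishes for $i\ge k$, and it is $O(1)$ for $i<k$.

The energy of $\alpha_t$ is minus the logarithm of the conformal radius at $x_t$, and similarly for $\alpha_t'$. Koebe's theorem therefore gives

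$$\|\xi_t\|^2\ge\log\frac1{d(x_t)d(y_t)}-C\qquad(t\ge k).\tag{4.2}$$

The boundary values of $W_t-M_t$ are $-s_t$ on $\partial E$ and $s_t-b_t$ on $\partial F$. In $\Omega$, this function is the Poisson integral of its boundary values plus a fixed linear combination of Green functions, which comes from the starting points in $\Omega$.

Seen from either level curve, harmonic measure on the opposite boundary component has density $O(h)$ with respect to $\omega_F$ or $\omega_E$. By (2.6) and $hb_t=O(1)$, it follows that $W_t\le M_t+C$ on $\{G=h\}$ and $W_t\ge M_t-b_t-C$ on the other curve. Consequently

$$-\langle\Xi_t,\xi_t\rangle=\int W_t\,d(\alpha_t-\alpha_t')+O(1)\le b_t+C .$$

Expanding $\|\Xi_n\|^2$, we obtain

$$\sum_{t=k}^{n-1}(b_t+C)\ge\frac12\sum_{t=k}^{n-1}\|\xi_t\|^2-\frac12\|\Xi_n\|^2.\tag{4.3}$$

It remains to bound $\|\Xi_n\|$. We work in the annulus, where Dirichlet integrals are the same as in $\Omega$. By Lemma 3.4, the boundary values of $W_n-M_n$ have $L^2$ norm $O(L^3)$. On circles at distance comparable to $h$ from the boundary, this function therefore has $L^2$ norm $O(L^3)$, and its gradient has $L^2$ norm $O(L^3/h)$.

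Choose a cutoff $\chi$ that equals 1 on $\Gamma_h$, has gradient $O(1/h)$, and is supported on such circles. Then $f=\chi\cdot(W_n-M_n)$ satisfies $\|\nabla f\|_2^2\le CL^6/h=Cn/L$. Since $\|\Xi_n\|^2=-\int f\,d\Xi_n$, (2.5) gives $\|\Xi_n\|^2\le Cn/L$. Now (4.2), (4.3), and Lemma 4.1 yield $\sum_{t=k}^{n-1}b_t\ge(1-o(1))nL$. □

This proves Theorem 2.1, and with it the lower bound in (2.3).

## 5. Boundaries of bounded rotation

Let $E$ be admissible and $\Gamma=\partial E$. Write $|B|$ for the length of $B\subset\Gamma$. Lavrentiev's theorem on chord-arc curves (see [8]) provides $\theta>0$ such that

$$\omega_E(B)\le C|B|^\theta,\qquad|B|\le C\omega_E(B)^\theta\tag{5.1}$$

for all Borel sets $B\subset\Gamma$. If $E$ is an arc, we first open it by the inverse Joukowski map. The arc has one-sided limits of its tangent at the endpoints, so the result is a chord-arc Jordan curve. Lengths change from $|B|$ to between $c|B|$ and $C|B|^{1/2}$, so (5.1) holds again. In particular, $\omega_E$ has an arclength density $w$, and $w$ belongs to $L^{1+c}$.

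We need one elementary inequality. Put $\operatorname{Ent}(u)=-u\log u-(1-u)\log(1-u)$.

**LEMMA 5.1.** *For $0<u\le1/2$,*

$$\int_0^{\min(1,6u)}\big[(1-x)\log u+x\log(1-u)-\log|x-u|\big]\,dx\le\frac{\operatorname{Ent}(u)}{\log2}.$$

*Proof.* Let $y=4u(1-u)$, and recall that $\operatorname{Ent}(u)\ge y\log2$. If $u\ge1/6$, the integral equals

$$\operatorname{Ent}(u)+1-\log2+\tfrac12\log y\le\operatorname{Ent}(u)+(1-\log2)\,y\le\operatorname{Ent}(u)/\log2 .$$

If $u<1/6$, it equals $u(6-5\log5)+18u^2\log\frac{1-u}u$. The function $u\log\frac{1-u}u$ increases on $(0,1/6]$, so this is at most $u(6-2\log5)<3u<y$. □

*Proof of the upper bound in (2.3).* It suffices to consider large indices $n$ with $b_n=\max_{k\le t\le n}b_t$. Put

$$\kappa=L^{A_1},\qquad m=\lfloor L^{A_2}\rfloor,\qquad N=\lfloor L^{A_3}\rfloor,\qquad a=n-N+1.$$

The constants $A_1,A_2,A_3$ are chosen sufficiently large, in this order, depending on the exponents $\theta$ of $E$ and $F$. Since $b_a\le b_n$, Lemma 3.2 gives

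$$b_n\le b_a+o(L),\qquad\frac1N\sum_{t=a}^ns_a(x_t)=o(L).\tag{5.2}$$

By (2.6) and symmetry, it remains to prove

$$\int s_a\,d\omega_E\le\Big(\frac1{\log2}+o(1)\Big)L.\tag{5.3}$$

*Step 1: An initial mesh.* Divide $\Gamma$ into $m$ arcs of $\omega_E$-measure $1/m$. For each arc, choose a function $0\le f\le1$ that equals 1 on its middle half, in the sense of $\omega_E$, and vanishes within distance $\varepsilon$ of the other arcs. By (5.1) and the chord-arc property, we can arrange $\|\nabla f\|_2\le Cm^{1/\theta}$. Lemma 3.3 shows that the arc contains at least

$$N/(2m)-CL\sqrt N\,m^{1/\theta}\ge N/(4m)$$

of the points $x_a,\dots,x_n$. Among these, select one with the least value of $s_a$. Let $S_a$ be the set of the $m$ selected points. By (5.2),

$$\frac1m\sum_{z\in S_a}s_a(z)=o(L).\tag{5.4}$$

For $t=a-1,\dots,k$, put $S_t=S_{t+1}\cup\{x_t\}$. The components of $\Gamma\setminus S_t$ are called *gaps*, and $I_t(x)$ denotes the gap containing $x$. The gaps of $S_a$ have measure at most $2/m$ and length at most $\delta:=Cm^{-\theta}$.

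*Step 2: Good points.* Let $x\in\Gamma$ be distinct from all the $x_t$. Parametrize $\Gamma$ as $z(\sigma)$ by signed arclength from $x$, with $|\sigma|\le|\Gamma|/2$ if $\Gamma$ is closed. Call $x$ *good* if the following hold:

1. $|z'(\sigma)-z'(0)|\le\kappa|\sigma|$ for almost every $\sigma$.
2. Both endpoints of $I_a(x)$ belong to $S_a$.
3. $|I_t(x)|\le C(a-t)^{-2/3}$ whenever $a-t\ge1/\delta$.

Condition 1 fails on a set of length at most $C/\kappa$, by the weak-type inequality for the maximal function of the finite measure $|dz'|$. Condition 2 fails only when $\Gamma$ is an arc, and then on at most two gaps.

For condition 3, let $j$ be a power of 2 with $1/(2\delta)\le j\le a-k$. Divide $\Gamma$ into equal arcs of length comparable to $j^{-2/3}$. Call such an arc empty if it contains none of $x_{a-j},\dots,x_{a-1}$. Let $f$ be the maximum of bumps that equal 1 on the middle thirds of the empty arcs and vanish within distance $\varepsilon$ of the nonempty arcs. We can arrange $\|\nabla f\|_2^2\le Cj^{2/3}$.

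By Lemma 3.3, these middle thirds have total measure at most $CLj^{-1/6}$. By (5.1), the empty arcs and their neighbours have total length at most $C(Lj^{-1/6})^\theta$. Summing over $j$, we see that condition 3 fails on a set of length at most $C(L\delta^{1/6})^\theta$.

For large $A_1$ and $A_2$, the set $B$ of points that are not good thus has $\omega_E(B)\le L^{-6}$. Lemma 3.4 at index $a$ gives

$$\int_Bs_a\,d\omega_E\le C.\tag{5.5}$$

For good $x$ we also have $\sum_t|I_t(x)|^2\le C\delta^{1/3}$. We take $A_2$ so large that $\kappa^2\delta^{1/3}\to0$.

*Step 3: The defect at a good point.* Fix a good $x$. Suppose that $I_t(x)$ has endpoints with coordinates $-p$ and $q$. Let $\pi_t$ give them the weights $q/(p+q)$ and $p/(p+q)$, respectively, so that $\sigma$ has mean zero.

Passing from $\pi_{t+1}$ to $\pi_t$ moves mass only to $x_t$, where $U_t$ is maximal. Thus $\int U_t\,d\pi_{t+1}\le\int U_t\,d\pi_t$. Summing the increments of $\int U_t\,d\pi_t-U_t(x)$ gives

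$$s_a(x)\le\int s_a\,d\pi_a+s_k(x)+\sum_{t=k}^{a-1}c_t,\tag{5.6}$$

where

$$c_t=\int\Big(\log\Big|1-\frac{\zeta-x}{x_t-x}\Big|-\log\Big|1-\frac{\zeta-x}{y_t-x}\Big|\Big)\,d\pi_{t+1}(\zeta).$$

To estimate $c_t$, rotate so that $z'(0)=1$. Let $-p,q$ be the endpoint coordinates of $I_{t+1}(x)$, and let $\ell=p+q$. Let $\sigma_*$ be the coordinate of $x_t$, and write $\mathbb E$ for integration with respect to $\pi_{t+1}$.

Since $\operatorname{Re}z'=1-|z'-1|^2/2$, condition 1 and the chord-arc property give

$$X:=z(\sigma)-x=\sigma+O(\kappa^2|\sigma|^3)+i\,O(\kappa\sigma^2),\qquad\frac1{x_t-x}=\frac1{\sigma_*}+O(\kappa).$$

The first two error terms are real. As $\mathbb E\sigma=0$, we obtain

$$|\operatorname{Re}\mathbb EX|\le C\kappa^2pq\ell,\qquad|\operatorname{Im}\mathbb EX|\le C\kappa\ell^2.\tag{5.7}$$

By Taylor expansion, the term of $c_t$ that contains $y_t$ is $O(\kappa\ell^2)$. For the other term put $Y=X/(x_t-x)$. At the two endpoints,

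$$Y=\sigma/\sigma_*+O\big(\kappa\ell(1+|\sigma/\sigma_*|)\big).\tag{5.8}$$

Call step $t$ *critical* if $\sigma/\sigma_*>6/5$ at one of the endpoints.

Suppose first that the step is not critical. Then $P=\operatorname{Re}Y\le5/4$ and $|\operatorname{Im}Y|\le C\kappa\ell(1+|P|)$. For $P\le5/4$ we have $|1-P|\le e^{-P}$, so

$$\log|1-Y|\le-P+\tfrac12e^{2P}(\operatorname{Im}Y)^2\le-P+C\kappa^2\ell^2.$$

Moreover $|\sigma_*|\ge\frac56\min(p,q)$, so $1/(x_t-x)$ has real part $O(1/\min(p,q))$. Its imaginary part is $O(\kappa)$. By (5.7), $|\mathbb EP|\le C\kappa^2\ell^2$. Hence $c_t\le C\kappa^2\ell^2$.

If the step is critical, then $|1-\sigma/\sigma_*|\ge c(1+|\sigma/\sigma_*|)$ at both endpoints. By (5.8),

$$c_t\le R_t(x)+C\kappa\delta,\qquad R_t(x):=\mathbb E\log|1-\sigma/\sigma_*|.$$

Put $R_t(x)=0$ for noncritical steps, and let $R=\sum_tR_t$. These quantities depend only on arclength, so they are defined for almost every $x$ satisfying condition 2. Put $R=0$ elsewhere.

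In a critical step with $\sigma_*>0$, say, $q$ is replaced by $\sigma_*<5q/6$. We have $|R_t|\le C\log(q/\sigma_*)$, because $1+p/\sigma_*\le(1+p/q)\,q/\sigma_*$. Consequently both $|R(x)|$ and the number of critical steps are at most $C\Lambda(x)$, where

$$\Lambda(x)=1+\log^+\frac1{\operatorname{dist}(x,S_k)}.$$

Since $S_k$ has at most $n+1$ points, $\Lambda$ has norm $O(L)$ in each Lebesgue space on $\Gamma$ with finite exponent. The same then holds with respect to $\omega_E$. For good $x$, (5.6) becomes

$$s_a(x)\le\int s_a\,d\pi_a+s_k(x)+R(x)+C\kappa\delta\Lambda(x)+C\kappa^2\delta^{1/3}.\tag{5.9}$$

*Step 4: Integration.* Integrate (5.9) over the good points. Each point of $S_a$ borders two gaps of measure at most $2/m$, so the first term contributes $o(L)$ by (5.4). The term $s_k$ and the last two terms also contribute $o(L)$. By Hölder's inequality, $\int_B|R|\,d\omega_E=o(L)$. Together with (5.5), this gives

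$$\int s_a\,d\omega_E\le\int_\Gamma Rw\,|dz|+o(L).$$

Let $\bar w$ be obtained by averaging $w$ over each gap of $S_a$. The mesh size tends to zero, so $\bar w\to w$ in $L^{1+c}$. We may therefore replace $w$ by $\bar w$ with an error $o(L)$.

The function $R_t$ vanishes outside the gap $I$ of $S_{t+1}$ that contains $x_t$, and $\bar w$ is constant on $I$. Rescale $I$ to $(0,1)$, oriented so that $x_t$ lies at $u\le1/2$. The step is critical exactly for $x<6u$, and there $R_t$ is the integrand of Lemma 5.1. Thus

$$\int_IR_t\,|dz|\le\frac{|I|\operatorname{Ent}(u)}{\log2}=\frac1{\log2}\int_I\log\frac{|I_{t+1}(x)|}{|I_t(x)|}\,|dx|.$$

Multiply by $\bar w$ and sum over $t$. The right side telescopes, and Jensen's inequality gives

$$\log2\int_\Gamma R\bar w\le\int_\Gamma\bar w\log\frac1{|I_k|}+C\le\log\int_\Gamma\frac1{|I_k|}+\int_\Gamma\bar w\log\bar w+C\le L+C.$$

In the last step we used that $\int_\Gamma|I_k|^{-1}$ is the number of gaps, which is at most $n+2$. This proves (5.3) and Theorem 2.2. □

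## 6. Comparison with optimal parameters

*Example.* Let $E=\{|z|\le1\}$ and $F=\{|z|\ge\rho\}\cup\{\infty\}$. A Möbius transformation carries these sets to two disjoint bounded disks, and it preserves (2.1) and $\lambda_l$. For $t=\sum_jt_j2^j$ with binary digits $t_j$, put

$$x_t=\exp\Big(\pi i\sum_jt_j2^{-j}\Big),\qquad y_t=\rho x_t.$$

The $x_t$ form the classical Leja sequence of the disk [4].

The function $r_l$ has one factor $(\zeta-1)/(\zeta-Q)$ for each digit $l_j=1$, where $Q=\rho^{2^j}$ and $\zeta=-(z/x_l)^{2^j}$. On $|\zeta|\le1$, the modulus of this factor has its maximum $2/(1+Q)$ at $\zeta=-1$. On $|\zeta|\ge Q$, it has its minimum $(1+Q)/(2Q)$ at $\zeta=-Q$. All factors are therefore extremal at $x_l$ and $y_l$. So (2.1) holds, and

$$\lambda_l=\prod_{j:\,l_j=1}\frac4{(1+\rho^{-2^j})^2}\le(l+1)^2.$$

When $l+1$ is a power of 2, this gives $\lambda_l\ge(1-1/\rho)^2(l+1)^2$. Here $\sigma_l=\rho^{-l}$, so the greedy parameters are worse than the optimal ones by a factor of order $l^2$ for infinitely many $l$.

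For admissible sets, which include the rectangles and complex intervals considered in [13], Theorem 2.2 has the following consequence. Whatever value of (1.1) is achieved by $l$ optimal parameters is also achieved by

$$l+\frac{3\log l}{\log\rho}+O(1)$$

generalized Leja points. The example shows that the number 3 cannot in general be replaced by a number below 2.

The best exponent valid for all admissible pairs thus lies in $[2,\,2/\log2]$; we have not determined it. For general continua, our estimate for individual degrees is $l^{\log l+C}$, and the sharp exponent is proved only for the geometric mean.
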